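# Stabilization of the Continuous-Time Mean-Variance Policy Gradient with a Bounded Critic by No-Shorting Constraints in a Markov Regime-Switching Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recent reinforcement learning algorithms for mean–variance portfolio selection without short sales, the actor is projected onto the constraint cone and is otherwise unrestricted. We ask whether this unbounded constraint can replace the bounded truncations used in convergence proofs. We study the continuous-time policy gradient estimator in a regime-switching market with piecewise constant coefficients. The batch size is fixed, and the critics are uniformly positive, bounded and Lipschitz but otherwise arbitrary. For a fixed multiplier above the initial wealth and learning rates proportional to $n^{-\gamma}$, $1/2<\gamma\le1$, the actor converges almost surely to the optimal policy if and only if the closed convex constraint cone contains no line. If it contains a line, then from every starting point the actor grows like $n^{2-\gamma+o(1)}$ with positive probability. Under no-shorting with positive excess returns, the multiplier can be learned simultaneously, also without truncation. Sampling noise is essential: in every such market with at least two regimes, the recursion with exact gradients diverges from some starting points, although the cost is convex.

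***Keywords:*** Continuous-Time RL, Mean-Variance portfolio selection, No-Shorting, Markov regime-switching, Stochastic approximation, Heavy tails

## 1 Introduction.

The mean–variance problem of Markowitz (1952) is well understood in continuous time when the market is known. Zhou and Li (2000) solved it by linear-quadratic (LQ) control, Li, Zhou and Lim (2002) prohibited short sales, and Zhou and Yin (2003) introduced regime switching. Hu, Shi and Xu (2022) treated cone constraints and regime switching together. For an unknown market, Wang and Zhou (2020) proposed a reinforcement learning (RL) formulation, and Jia and Zhou (2022) developed the corresponding policy gradient theory.

Following an idea of Dai et al. (2025), Li, Wang and Zhou (2026) learn the no-shorting portfolio with Gaussian policies. The mean is nonnegative, and the covariance is proportional to the squared distance between wealth and the Lagrange multiplier. Wu et al. (2026) carry this construction over to LQ problems with running costs. Our starting point is its regime-switching version, due to Zhang, Li and Zhang (2026). Their actor takes a stochastic gradient step and is projected onto the nonnegative orthant. They support this step by the convexity of the cost and leave a global convergence analysis open.

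The closest convergence theorem is that of Huang, Jia and Zhou (2024), for an unconstrained Black–Scholes market. It comes with a regret bound, and it projects the iterates onto slowly expanding bounded sets, as in Andradóttir (1995). The reason for such a safeguard is that the mean and the variance of the gradient estimator grow exponentially in the squared leverage. This excludes the stability criterion of Borkar and Meyn (2000). It also excludes heavy-tailed theories that require a uniformly bounded moment of order greater than one, such as Fatkhullin, Hübler and Lan (2025). For other control problems, Han and Yang (2026) study the blow-up of policy gradient noise, while Li and Xie (2026) and Jia and Ouyang (2026) prove convergence for the LQ regulator and for diffusion bandits, respectively.

This paper asks whether the no-shorting constraint is itself a sufficient safeguard. To our knowledge the question has not been raised, and since the orthant is unbounded one might expect a negative answer. We work with the continuous-time estimator, piecewise constant coefficients, and critics that are uniformly positive, bounded and Lipschitz. We prove the following.

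- If the constraint cone is pointed, that is, contains no line, the actor converges almost surely from every starting point under the Robbins–Monro conditions (Theorem 3.4). The critic need not converge. Under no-shorting with positive excess returns and polynomial learning rates, an untruncated multiplier converges as well (Theorem 3.5).

- If the cone contains a line and the effective step sizes are of order $n^{-\gamma}$, $0\le\gamma\le1$, the actor escapes at the rate $n^{2-\gamma+o(1)}$ with positive probability (Theorem 4.3). Allowing short sales of a single asset is enough.

- Under no-shorting with positive excess returns and at least two regimes, removing the sampling noise produces divergence from some starting points, for any prescribed step sizes of order at least $1/n$ (Theorem 5.1).

The mechanism is as follows. At high leverage the expected gradient is carried by paths that are almost never sampled. What the learner sees is close to a symmetric Student vector with one half degree of freedom, so the actor performs a heavy-tailed random walk. On a line this walk is transient. In a pointed cone, a fixed proportion of its long jumps land in the polar cone and are projected to the origin.

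Several ideas have precedents. Stabilization by noise is known for differential equations (Scheutzow, 1993), and heavy tails in stochastic gradient descent are studied by Gürbüzbalaban, Şimşekli and Zhu (2020). Random walks projected onto an orthant are Lindley processes, whose recurrence is studied by Cygan and Kloas (2018). Logarithmic and negative-power Lyapunov functions are standard (Menshikov, Popov and Wade, 2017). The overshooting in Theorem 5.1 resembles that of explicit Euler schemes (Hutzenthaler, Jentzen and Kloeden, 2011). The main new ingredient is a drift inequality that holds at every leverage and controls the interaction between regimes.

Section 2 defines the recursion. Section 3 treats pointed cones, Section 4 the remaining cones, and Section 5 exact gradients. Section 6 concludes.

## 2 Problem Formulation and Preliminaries.

### 2.1 Mean-Variance Problem with Cone Constraints.

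Let $\alpha$ be a Markov chain on $\mathcal M=\{1,\dots,L\}$, $L\ge1$, with strictly positive off-diagonal rates and any initial law. Let $W$ be an independent $m$-dimensional Brownian motion. Put $t_k=kT/N$ and call $[t_k,t_{k+1})$ *cell* $k$, for $0\le k<N$. A *block* is a pair $j=(k,i)$ of a cell and a regime. For $t$ in cell $k$, the active block is $j_t=(k,\alpha_t)$. A *sojourn* is a maximal interval on which $j_t$ is constant.

Discounted wealth satisfies
$$dx_t=u_t^\top(B_{j_t}dt+\sigma_{j_t}dW_t),\qquad u_t\in K,$$
where $K\subset\mathbb R^m$ is a closed convex cone. The investor minimizes $\operatorname{Var}x_T$ subject to $\mathbb Ex_T=z$. No-shorting is the case $K=\mathbb R^m_+$.

**Assumption 1.** For each block, $B_j$ and $\sigma_j$ are constant and $S_j=\sigma_j\sigma_j^\top$ is positive definite. Moreover, $z>x_0$.

Let $\phi_j^*$ minimize $a^\top S_ja-2B_j^\top a$ over $a\in K$. The first-order condition gives
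$$(a-\phi_j^*)^\top(S_ja-B_j)\ge(a-\phi_j^*)^\top S_j(a-\phi_j^*),\qquad a\in K.\tag{1}$$
For $w>x_0$, the feedback $u_t=(w-x_t)\phi^*_{j_t}$ minimizes $\mathbb E(x_T-w)^2$ (Hu, Shi and Xu, 2022). If $K=\mathbb R^m_+$ and every $B_j>0$ componentwise, this feedback has terminal mean $z$, and hence is efficient, for
$$w^*=x_0+\frac{z-x_0}{1-P(\phi^*)},\qquad P(\phi):=\mathbb E\exp\Big(-\int_0^TB_{j_t}^\top\phi_{j_t}dt\Big).\tag{2}$$
Here $P(\phi^*)<1$ because $B_j^\top\phi_j^*>0$.

*Notation.* $\Pi_K$ is the Euclidean projection onto $K$, and $K^\circ=\Pi_K^{-1}(0)$ is the polar cone. The cone $K$ is pointed exactly when $K^\circ$ has nonempty interior. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Positive constants $c,C$ may change from line to line. They depend on the fixed data of the market and the algorithm, but never on the current actor, critic or step size. We write $a\asymp b$ for $cb\le a\le Cb$.

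### 2.2 The Policy Gradient Recursion.

Fix a positive definite matrix $\Psi$. On $\{x<w\}$, the policy and critic of Zhang, Li and Zhang (2026) have the form
$$\pi^\phi=\mathcal N\big((w-x)\phi_{j_t},(w-x)^2\Psi\big),\qquad V(t,x,i)=p(t,i)(x-w)^2-(w-z)^2,$$
with $\phi_j\in K$. Under the exploratory dynamics, $Y_t=(w-x_t)/(w-x_0)$ satisfies
$$dY_t=-Y_t\big(B_{j_t}^\top\phi_{j_t}dt+s_{j_t}d\beta_t\big),\quad Y_0=1,\qquad s_j^2=\phi_j^\top S_j\phi_j+\operatorname{tr}(\Psi S_j),\tag{3}$$
for a scalar Brownian motion $\beta$. In particular, wealth stays below $w$.

The gradient estimator is $\int_0^T\nabla_{\phi_j}\log\pi^\phi\,dV$. To identify its continuous-time form, consider one sampling interval of length $\Delta t$ and drop the index $j$. The sampled exposure is $\tilde\phi=\phi+\Psi^{1/2}\xi$, with $\xi$ standard normal, and the score is $\Psi^{-1/2}\xi$. Gaussian moments give
$$\mathbb E\big[\Psi^{-1/2}\xi\,(\tilde\phi^\top S\tilde\phi-2B^\top\tilde\phi)\big]=2(S\phi-B),$$
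$$\operatorname{Cov}\left[\begin{pmatrix}1\\ \Psi^{-1/2}\xi\end{pmatrix}\tilde\phi^\top\sigma\Delta W\right]=\begin{pmatrix}s^2&2\phi^\top S\\2S\phi&s^2\Psi^{-1}+2S\end{pmatrix}\Delta t.$$
The components of this random vector are linearly independent. Hence the Schur complement
$$\Gamma_j=s_j^2\Psi^{-1}+2S_j-4s_j^{-2}S_j\phi_j\phi_j^\top S_j$$
is positive definite. Since $\Gamma_j-s_j^2\Psi^{-1}$ is bounded, all eigenvalues of $\Gamma_j$ are $\asymp s_j^2$.

In the spirit of the grid-sampling limit of Bender and Thuan (2024), we *define* the continuous-time estimator as $(w-x_0)^2G_j$, where
$$\begin{aligned}G_j={}&2\int_0^T\mathbf 1_{\{j_t=j\}}\,p(t,\alpha_t)Y_t^2\Big[(S_j\phi_j-B_j)dt-\frac{2S_j\phi_j}{s_j}d\beta_t-\Gamma_j^{1/2}d\beta'_t\Big]\\&+\sum_{t\in\mathcal T_j}\big(p(t,\alpha_t)-p(t,\alpha_{t-})\big)Y_t^2\,\Psi^{-1/2}\xi_t.\end{aligned}\tag{4}$$
Here $\mathcal T_j$ is the finite set of regime switching times with $j_{t-}=j$. The chain, $\beta$, the $m$-dimensional Brownian motion $\beta'$ and the standard normal vectors $\xi_t$ are independent. Thus
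$$\mathbb EG_j=2(S_j\phi_j-B_j)\,\mathbb E\int_0^T\mathbf 1_{\{j_t=j\}}p(t,\alpha_t)Y_t^2dt.\tag{5}$$
For the exact critic $p(t,i)=\mathbb E[Y_T^2/Y_t^2\mid\alpha_t=i]$, this is the gradient of the convex cost
$$J(\phi)=\mathbb EY_T^2=\mathbb E\exp\int_0^T(s_{j_t}^2-2B_{j_t}^\top\phi_{j_t})dt.$$

Let $\mathcal G_n$ be the history before iteration $n\ge1$. Given $\mathcal G_n$, the learner draws $M$ independent trajectories with actor $\phi_n$ and critic $p_n$, and sets
$$\phi_{j,n+1}=\Pi_K(\phi_{j,n}-\varepsilon_n\widehat G_{j,n}),\qquad\widehat G_j=\omega_j\sum_{l=1}^MG_j^l,\qquad\varepsilon_n=\eta_n(w_n-x_0)^2.\tag{6}$$
The starting point $\phi_1$ is deterministic. The weight $\omega_j\in[1/M,1]$ is any function of the $M$ regime paths. This covers both the batch average and the average over the trajectories that visit $j$.

**Assumption 2.** The learning rate $\eta_n>0$, the multiplier $w_n>x_0$ and the critic $p_n$ are $\mathcal G_n$-measurable. For a fixed $\kappa\ge1$, each $p_n$ takes values in $[1/\kappa,\kappa]$ and is $\kappa$-Lipschitz in $t$.

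Assumptions 1 and 2 are in force in Sections 3 and 4.

**Remark 2.1.** Zhang, Li and Zhang (2026) implement an Euler discretization with an unclipped critic, and we make no claim about that implementation. In (6), sampling is continuous and the grid serves only to parameterize the policy. The critic may be learned from past data by any method, provided that its grid values are clipped and interpolated linearly.

### 2.3 Preliminary Estimates.

Put $\chi(a)=\log(1+a^2)$. It is concave and subadditive as a function of $a^2$, and $\chi(\rho a)\le\rho^2\chi(a)$ for $\rho\ge1$. We use four classical results.

(a) If $F=\chi$ or $F(a)=a^q$ with $q>0$, every continuous local martingale $Z$ with $Z_0=0$ satisfies $\mathbb EF(\sup|Z|)\le C\,\mathbb EF((\operatorname{tr}\langle Z\rangle_\infty)^{1/2})$ (Revuz and Yor, 1999, Chapter IV, §4).

(b) Let $F$ be a continuous functional of Brownian motion that is $\Lambda$-Lipschitz in Cameron–Martin directions. If $\mathbb P(F\ge0)=\bar\Phi(\vartheta)$, then $\mathbb P(F\ge u)\le\bar\Phi(\vartheta+u/\Lambda)$ for $u\ge0$ (Borell, 1975).

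(c) For a Brownian motion $b$ and $a>0$, the integral $\int_0^\infty e^{2(b_u-au)}du$ has the law of $1/(2\mathsf g_a)$, where $\mathsf g_a$ is a standard gamma variable of shape $a$ (Dufresne, 1990).

(d) Let $V_n,c_n\ge0$ be adapted. Then $V_n$ has a finite limit and $\sum c_n<\infty$, almost surely on $\{\sum_n(\mathbb E[V_{n+1}\mid\mathcal G_n]-V_n+c_n)^+<\infty\}$ (Robbins and Siegmund, 1971).

Write $\mathbb E_\alpha,\mathbb P_\alpha$ for conditioning on the regime path, and introduce the *clock* $v(t)=\int_0^ts_{j_u}^2du$. Since $s_j\ge c$ and $|B_j^\top\phi_j|\le Cs_j$, the Cauchy–Schwarz inequality gives
$$Y_t^2=\exp\big(2b_{v(t)}-v(t)+g(t)\big),\qquad|g(t)|\le C\sqrt{v(t)},\qquad dt\le C\,dv.\tag{7}$$
Under $\mathbb P_\alpha$, the process $b$ is a Brownian motion and $v,g$ are deterministic.

A sojourn of length at most $u<T/N$ requires two switches within distance $u$, or a switch within distance $u$ of a grid point. Therefore
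$$\mathbb P(\text{some sojourn has length}\le u)\le Cu,\qquad u>0.\tag{8}$$

**Lemma 2.2.** *Fix $0<q<1/2$ and $\rho\ge0$. If $|H_v|\le\exp(2b_v-v+\rho\sqrt v)$, then for all $v_*\ge0$,*
$$\mathbb E\Big[\Big(\int_{v_*}^\infty|H_v|dv\Big)^q+\Big(\int_{v_*}^\infty|H_v|^2dv\Big)^{q/2}+\sup_{v\ge v_*}|H_v|^q\Big]\le C_{q,\rho}\,e^{-q(1-2q)v_*/2}.$$

*Proof.* Each term is at most $\sum_{r\ge0}\sup_{[v_*+r,v_*+r+1]}|H|^q$. Since $\mathbb Ee^{q(2b_v-v)}=e^{-q(1-2q)v}$, the $r$-th summand has expectation at most $C\exp(-q(1-2q)(v_*+r)+q\rho\sqrt{v_*+r+1})$. Summing proves the claim. ∎

## 3 Convergence under Pointed Cone Constraints.

We first study one step of (6) with deterministic $\phi,p,\varepsilon$, and mark updated quantities by a superscript $+$. Put
$$R_j=(1+|\phi_j-\phi_j^*|^2)^{1/2}\asymp s_j,\qquad h_j=2\log R_j.$$
The sizes of the noise and of the drift, relative to $R_j$, are measured by
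$$A_j=\varepsilon\Big(\sum_l\int_0^T\mathbf 1_{\{j^l_t=j\}}(Y^l_t)^4dt\Big)^{1/2},\qquad D_j=\varepsilon\sum_l\int_0^T\mathbf 1_{\{j^l_t=j\}}(Y^l_t)^2dt.$$
Note that $D_j\le\sqrt{MT}A_j$. The switching rates are bounded, so compensation and Jensen's inequality give
$$\sum_l\mathbb E\sum_{t\in\mathcal T^l_j}\chi\big(\varepsilon(Y^l_t)^2\big)\le C\sum_l\mathbb E\int_0^T\mathbf 1_{\{j^l_t=j\}}\chi\big(\varepsilon(Y^l_t)^2\big)dt\le C\,\mathbb E\chi(A_j).\tag{9}$$

### 3.1 The Tail of the Noise.

The first lemma says that, up to $O(\varepsilon^2)$, the noise is controlled by the drift and by the probability of a jump as long as $R_j$. Its constants are uniform over all actors.

**Lemma 3.1.** *There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $\phi$ and all $j$,*
$$\mathbb E\chi(A_j)\le C\big(\mathbb P(A_j\ge1)+\varepsilon^{1/40}\,\mathbb E[D_j\wedge1]+\varepsilon^2\big).$$

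*Proof.* By subadditivity we may take $M=1$. Drop the index $j$ and put
$$\lambda=\log(1/\varepsilon),\qquad v_1=0.19\lambda,\qquad v_2=0.26\lambda,\qquad v_3=28\lambda.$$
Split $A^2=a_0^2+a_1^2+a_2^2+a_3^2$ according to whether $v(t)$ lies in $[0,v_1]$, $(v_1,v_2]$, $(v_2,v_3]$ or $(v_3,\infty)$. Then $\chi(A)\le\sum_r\chi(a_r)$. Throughout, $\varepsilon$ is small.

*1. The first and last parts.* Let $d_0$ be the part of $D$ with $v(t)\le v_1$. On this range, (7) gives
$$\mathbb E_\alpha Y_t^4\big/\mathbb E_\alpha Y_t^2=e^{5v(t)+g(t)}\le\varepsilon^{-0.95}e^{C\sqrt\lambda}.$$
Hence $\mathbb E_\alpha a_0^2\le\varepsilon^{1/40}\mathbb E_\alpha d_0$. Also $d_0\le(D\wedge1)+d_0^2\le(D\wedge1)+Ta_0^2$. It follows that
$$\mathbb E_\alpha\chi(a_0)\le\mathbb E_\alpha a_0^2\le2\varepsilon^{1/40}\mathbb E_\alpha[D\wedge1].$$
Lemma 2.2 with $q=1/4$ gives
$$\mathbb E_\alpha\chi(a_3)\le C\mathbb E_\alpha a_3^{1/4}\le C\varepsilon^{1/4}e^{-v_3/16}=C\varepsilon^2,\qquad\mathbb P_\alpha(A\ge1)\le C\varepsilon^{1/4}.$$

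*2. The middle parts below one.* Let $r\in\{1,2\}$. Given the regime path, $a_r$ is either identically zero or strictly positive. In the second case it is $e^{2b_{v_r}}$ times an independent factor. Conditionally on that factor, $a_r=e^{\varsigma(\zeta-\vartheta)}$, where $\zeta$ is standard normal, $\varsigma=2\sqrt{v_r}\ge1$ and $\vartheta\in\mathbb R$.

If $\vartheta>1.99\varsigma$, then
$$\mathbb Ea_r^2=e^{2\varsigma^2-2\varsigma\vartheta}\le e^{-7.92v_r}.$$
If $\vartheta\le1.99\varsigma$, the bound $\varphi(\vartheta)\le(1+\vartheta^+)\bar\Phi(\vartheta)$ gives
$$\mathbb E[a_r^2;a_r<1]=\int_0^\infty e^{-2\varsigma u}\varphi(\vartheta-u)du\le\frac{\varphi(\vartheta)}{2\varsigma-\vartheta}\le300\,\mathbb P(a_r\ge1).$$

*3. The middle parts above one.* The functional $\log a_r$ is $2\sqrt{v_3}$-Lipschitz in Cameron–Martin directions. Write $\mathbb P_\alpha(a_r\ge1)=\bar\Phi(\vartheta_0)$. By Step 1, $\vartheta_0\ge\sqrt{\lambda/7}$. From (b) and $\bar\Phi(\vartheta_0+t)\le e^{-\vartheta_0t}\bar\Phi(\vartheta_0)$ we obtain
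$$\mathbb P_\alpha(a_r\ge e^u)\le e^{-u/28}\,\mathbb P_\alpha(a_r\ge1),\qquad u\ge0.$$
Since $\chi(a)\le\log2+2\log a$ for $a\ge1$, Steps 2 and 3 yield
$$\mathbb E_\alpha\chi(a_r)\le C\,\mathbb P_\alpha(A\ge1)+e^{-7.92v_r}.\tag{10}$$
The error $e^{-7.92v_r}$ is at most $\varepsilon^2$ for $r=2$, and at most $\varepsilon^{3/2}$ for $r=1$.

*4. Improving the error for $r=1$.* If $s\ge1/\varepsilon$, then directly
$$\mathbb E_\alpha a_1^2\le\varepsilon^2s^{-2}\int_0^{v_2}e^{6v+C\sqrt v}dv\le\varepsilon^2.$$
Suppose that $s<1/\varepsilon$. By (8), regime paths with a sojourn shorter than $\varepsilon^{1/2}$ contribute an error of at most $C\varepsilon^{1/2}\varepsilon^{3/2}$. Paths with $a_1\equiv0$ contribute nothing. For every other path we show that $\mathbb P_\alpha(A\ge1)\ge\varepsilon^{3/2}$, which absorbs the error in (10).

Such a path has a sojourn in $j$ whose image $I$ under the clock meets $[v_1,v_2]$ and has length at least $s^2\varepsilon^{1/2}$. Suppose that the closure of $I$ contains $[v,v+d]$, where
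$$d\le1,\qquad s/\sqrt d\le\varepsilon^{-x},\qquad|v-\theta\lambda|\le1,\qquad0.19\le\theta\le2.$$
With probability at least $c$, independently of $b_v$, the path $b$ stays above $b_v-1$ on this interval. On that event $A\ge\varepsilon^{1+x}\exp(2b_v-v-C\sqrt\lambda)$. Consequently, uniformly in $\theta$,
$$\mathbb P_\alpha(A\ge1)\ge\varepsilon^{(1+x+\theta)^2/(8\theta)+o(1)}.$$

If $s\le\varepsilon^{-0.3}$, take $d=1\wedge s^2\varepsilon^{1/2}$, $x=0.3$ and a suitable $\theta\in[0.19,0.26]$. Then $(1+x+\theta)^2/(8\theta)\le1.49^2/1.52<1.47$.

If $s>\varepsilon^{-0.3}$, then $I$ has length at least $\varepsilon^{-0.1}$ and so contains $[2\lambda,2\lambda+1]$. Take $d=x=1$ and $\theta=2$, for which $(1+x+\theta)^2/(8\theta)=1$.

Both values are below $3/2$. Averaging over the regime path completes the proof. ∎

### 3.2 Resets and the Interaction between Regimes.

Pointedness is used only in the next lemma, where it produces the last term.

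**Lemma 3.2.** *If $K$ is pointed, there are $C_1,c>0$ such that, for all $\varepsilon,\phi,j$,*
$$\mathbb E[h_j^+-h_j]\le C_1\mathbb E\chi(A_j)-c(1-R_j^{-2})\,\mathbb E[D_j\wedge1]-c\log R_j\;\mathbb P(A_j\ge1).$$

*Proof.* Drop the index $j$. Put $e=(\phi-\phi^*)/R$ and $Z=\varepsilon\widehat G/R$, so that $|e|^2=1-R^{-2}$. As $\Pi_K$ is nonexpansive,
$$h^+-h\le F(Z):=\log(1-2e^\top Z+2|Z|^2),\qquad\text{and}\qquad F\ge-\log2.$$
Let $R_*=2(1+|\phi^*|^2)$. On $\{\phi^+=0\}$ we have $h^+-h=\log(R_*/2)-2\log R$. Therefore
$$h^+-h\le F(Z)-\log R\cdot\mathbf 1_{\{\phi^+=0\}}\qquad\text{if }R\ge R_*.\tag{11}$$

*1. The expectation of $F(Z)$.* Write $Z=Z^0+Z^1_T+Z^2_T+Z^3$ for the $dt$, $d\beta$, $d\beta'$ and switching terms of (4). By (1),
$$|Z^0|\le CD\le CA,\qquad e^\top Z^0\ge c|e|^2D.$$
Given the regime paths, $Z^1$ and $Z^2$ are continuous martingales with
$$\operatorname{tr}\langle Z^1\rangle_T\le CA^2/R^2,\qquad\operatorname{tr}\langle Z^2\rangle_T\le CA^2.$$
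The term $Z^3$ is conditionally a centered Gaussian vector. Conditional Jensen and (9) give $\mathbb E\chi(|Z^3|)\le C\mathbb E\chi(A)$. Together with (a), this shows that
$$\Theta:=A+\sup_t|Z^1_t+Z^2_t|+|Z^3|\qquad\text{satisfies}\qquad\mathbb E\chi(\Theta)\le C\,\mathbb E\chi(A).$$

Let $\tau$ be the first time at which $|Z^1+Z^2|=1$, or $T$ if there is none. Set
$$\widetilde Z=Z^0\mathbf 1_{\{A<1\}}+Z^1_\tau+Z^2_\tau+Z^3\mathbf 1_{\{|Z^3|<1\}}.$$
If $\Theta<1$, then $Z=\widetilde Z$ and $F(Z)\le-2e^\top Z+C\Theta^2$. If $\Theta\ge1$, then both $F(Z)$ and $|\widetilde Z|$ are at most $C\chi(\Theta)$. In either case $F(Z)\le-2e^\top\widetilde Z+C\chi(\Theta)$.

The stopped martingale and the truncated Gaussian have mean zero. Moreover, $D\mathbf 1_{\{A<1\}}\ge(D\wedge1)-\chi(A)/\log2$. Thus
$$\mathbb EF(Z)\le C\,\mathbb E\chi(A)-c|e|^2\,\mathbb E[D\wedge1].\tag{12}$$
For $R<R_*$ this proves the lemma, since then $\log R\;\mathbb P(A\ge1)\le C\mathbb E\chi(A)$.

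*2. The probability of a reset.* We have $\phi^+=0$ exactly when $\phi/R-Z\in K^\circ$. Given the regime paths and the $\beta^l$, this vector is Gaussian. Its mean is $\phi/R-Z^0-Z^1_T$, and its covariance is $a\Gamma/R^2+a'\Psi^{-1}$ for scalars $a\ge cA^2$ and $a'\ge0$. All eigenvalues of the covariance are therefore $\asymp\varsigma^2:=a+a'$.

On $\{A\ge1,|Z^1_T|<1\}$ the mean has norm at most $C\varsigma$. Hence the conditional density of $(\phi/R-Z)/\varsigma$ is bounded below on a fixed ball inside $K^\circ$. This gives
$$\mathbb P(\phi^+=0)\ge c\big[\mathbb P(A\ge1)-\mathbb P(|Z_T^1|\ge1)\big].$$
Stopping $Z^1$ when the trace of its bracket reaches one, and using concavity, we get
$$\mathbb P(|Z^1_T|\ge1)\le2\,\mathbb E[\operatorname{tr}\langle Z^1\rangle_T\wedge1]\le C\,\mathbb E[(A/R)^2\wedge1]\le C\,\frac{\mathbb E\chi(A)}{\chi(R)}.$$
Since $\log R\le\chi(R)$, the lemma follows from (11) and (12). ∎

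Now apply Lemma 3.1 to $(C_1+\Lambda)\mathbb E\chi(A_j)$ and insert the result in Lemma 3.2. For pointed $K$ and every $\Lambda>0$, we obtain constants $\bar R(\Lambda),\bar\varepsilon(\Lambda),C_\Lambda$ such that
$$\mathbb E[h_j^+-h_j]\le-\Lambda\,\mathbb E\chi(A_j)+C_\Lambda\varepsilon^2\qquad\text{if }R_j\ge\bar R(\Lambda),\ \varepsilon\le\bar\varepsilon(\Lambda).\tag{13}$$

A block with small leverage can still receive a large shock, because the trajectory may enter it from a highly leveraged regime. The next lemma bounds these shocks by the noise in the blocks that cause them.

**Lemma 3.3.** *Let $\mathcal L$ be a set of blocks of cell $k$. Suppose that $R_j\le\rho$ for all other blocks of cells $0,\dots,k$. Then every block $j\notin\mathcal L$ of cell $k$ satisfies*
$$\mathbb E\chi(A_j)\le C(\rho)\Big(\varepsilon^2+\sum_{j'\in\mathcal L}\mathbb E\chi(A_{j'})\Big).$$

*Proof.* Consider one trajectory. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ list $\bigcup_{j'\in\mathcal L}\mathcal T_{j'}$. Put $\tau_r'=\inf\{t\ge\tau_r:j_t\in\mathcal L\}\wedge t_{k+1}$. The intervals $[\tau_r,\tau_r')$ cover $\{t:j_t=j\}$, and on them the coefficients of (3) are bounded in terms of $\rho$.

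Thus the conditional expectation of $\int_{\tau_r}^{\tau_r'}Y_t^4dt$, given the past at $\tau_r$, is at most $C(\rho)Y_{\tau_r}^4$. By subadditivity and conditional Jensen, the trajectory contributes at most $C(\rho)\,\mathbb E\sum_r\chi(\varepsilon Y_{\tau_r}^2)$ to $\mathbb E\chi(A_j)$. The term $r=0$ of this sum is at most $\varepsilon^2$, and (9) bounds the others. ∎

### 3.3 Convergence of the Actor and the Multiplier.

**Theorem 3.4.** *Let $K$ be pointed, and suppose that $\sum\varepsilon_n=\infty$ and $\sum\varepsilon_n^2<\infty$ almost surely. Under Assumptions 1 and 2, for every starting point and every batch size,*
$$\phi_n\to\phi^*\qquad\text{and}\qquad\sum_n\varepsilon_n|\phi_n-\phi^*|^2<\infty\qquad\text{almost surely}.$$

*Proof.* We prove a drift inequality for one cell, deduce boundedness, and then identify the limit.

*1. The drift inequality.* Let $H_k=\sum_ih_{(k,i)}$. Suppose that $R_j\le\rho_0$ in all cells before $k$. For $r=0,\dots,L$ define
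$$\Lambda_r=LC_1C(\rho_r),\qquad\rho_{r+1}=\max\{\rho_r+1,\bar R(\Lambda_r)\},$$
with $C(\cdot)$ from Lemma 3.3. Cell $k$ has $L$ blocks, so one of the $L+1$ intervals $(\rho_r,\rho_{r+1}]$ contains none of their values $R_j$. For this $r$, let $\mathcal L$ consist of the blocks of cell $k$ with $R_j>\rho_{r+1}$.

By Lemmas 3.2 and 3.3, the other blocks of the cell contribute at most
$$\Lambda_r\Big(\varepsilon^2+\sum_{j\in\mathcal L}\mathbb E\chi(A_j)\Big)$$
to $\mathbb E[H_k^+-H_k]$. By (13), the blocks in $\mathcal L$ cancel the sum. Hence, with constants depending on $\rho_0$,
$$\mathbb E[H_k^+-H_k]\le C'(\rho_0)\,\varepsilon^2\qquad\text{for }\varepsilon\le\varepsilon'(\rho_0).\tag{14}$$

*2. Boundedness.* Suppose that the iterates in the cells before $k$ are almost surely bounded, which is vacuous for $k=0$. Since $\varepsilon_n\to0$, on almost every path (14) applies for all large $n$ with one value of $\rho_0$. The finitely many earlier conditional expectations are finite. By (d), $H_k(\phi_n)$ has a finite limit. Induction on $k$ gives $\sup_n|\phi_n|<\infty$ almost surely.

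*3. Identification of the limit.* Put
$$V_n=|\phi_{j,n}-\phi_j^*|^2,\qquad c_n=2\varepsilon_n(\phi_{j,n}-\phi_j^*)^\top\mathbb E[\widehat G_{j,n}\mid\mathcal G_n].$$
The conditional mean of $\widehat G_{j,n}$ is a positive multiple of $S_j\phi_{j,n}-B_j$, so $c_n\ge0$ by (1). Nonexpansiveness gives
$$\mathbb E[V_{n+1}\mid\mathcal G_n]-V_n+c_n\le\varepsilon_n^2\,\mathbb E[|\widehat G_{j,n}|^2\mid\mathcal G_n].$$
Along bounded iterates the last expectation is bounded. Also, $c_n$ is then at least a positive constant times $\varepsilon_nV_n$, because every block is visited with positive probability. By (d), $V_n$ converges and $\sum\varepsilon_nV_n<\infty$. As $\sum\varepsilon_n=\infty$, the limit is zero. ∎

The no-shorting constraint also controls the multiplier. Let $\bar x_{T,n}$ be the average terminal wealth in batch $n$.

**Theorem 3.5.** *Let $K=\mathbb R^m_+$ and $B_j>0$ for all $j$. Let $\eta_n=\eta n^{-\gamma}$ with $\eta>0$ and $1/2<\gamma\le1$, and update*
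$$w_{n+1}=w_n-\frac\nu n(\bar x_{T,n}-z),\qquad w_1>x_0,\quad0<\nu\le1.$$
*Under Assumption 1, and with critics as in Assumption 2, we have $w_n>x_0$ for all $n$ and $(\phi_n,w_n)\to(\phi^*,w^*)$ almost surely.*

*Proof.* Put $y_n=w_n-x_0$, $\nu_n=\nu/n$ and $P_n=P(\phi_n)$. If $\bar Y_n$ is the batch average of $Y_T$, then
$$y_{n+1}=(1-\nu_n+\nu_n\bar Y_n)y_n+\nu_n(z-x_0).$$
Hence $y_n\ge y_1\wedge(z-x_0)>0$. No-shorting gives $\mathbb E[\bar Y_n\mid\mathcal G_n]=P_n\le1$, so that
$$\mathbb E[y_{n+1}\mid\mathcal G_n]\le y_n+\nu_n(z-x_0).$$
Applying (d) to $n^{-\delta}y_n$ shows that $y_n=O(n^\delta)$ almost surely for every $\delta>0$. Theorem 3.4 therefore applies to $\varepsilon_n=\eta_ny_n^2$.

It follows that $P_n\to P^*:=P(\phi^*)<1$. Since $P$ is locally Lipschitz and $\nu_n=O(\varepsilon_n)$, we also have $\sum\nu_n(P_n-P^*)^2<\infty$. With $y^*=w^*-x_0$, equation (2) gives
$$\mathbb E[y_{n+1}-y^*\mid\mathcal G_n]=\big(1-\nu_n(1-P_n)\big)(y_n-y^*)+\nu_ny^*(P_n-P^*).$$
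Let $V_n=(y_n-y^*)^2$. When $P_n<1$, convexity of the square yields
$$\mathbb E[V_{n+1}\mid\mathcal G_n]\le V_n-\nu_n(1-P_n)V_n+\frac{\nu_n(y^*)^2(P_n-P^*)^2}{1-P_n}+\nu_n^2y_n^2J(\phi_n).$$
The last two terms are summable. By (d) and $\sum\nu_n=\infty$, we conclude that $V_n\to0$. ∎

**Remark 3.6.** These results cannot be obtained by bounding the expected cost, because $\mathbb EJ(\phi_2)=\infty$ whenever $K\ne\{0\}$. Indeed, $J(\phi)\ge ce^{c|\phi_j|^2}$, and $|\Pi_Kx|\ge\ell^\top x$ for every unit vector $\ell\in K$. The variable $\ell^\top\widehat G_j$ is conditionally Gaussian, and its conditional variance exceeds any given bound with positive probability.

## 4 Divergence When the Cone Contains a Line.

### 4.1 The Estimator at High Leverage.

Fix a block $j=(k,i)$ and write $s=s_j$. Let $\tau$ be the first time at which $j_t=j$, and extend $\beta,\beta'$ to $[0,\infty)$. On $\{\tau<\infty\}$ define
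$$\Xi=-2s\int_\tau^\infty e^{-2s(\beta_t-\beta_\tau)-s^2(t-\tau)}d\beta'_t,\qquad G_j^\infty=p(\tau,i)Y_\tau^2\,\Psi^{-1/2}\Xi.$$
On $\{\tau=\infty\}$ put $G_j^\infty=0$.

**Lemma 4.1.** *Given a regime path with $\tau<\infty$ and given $Y_\tau$, the vector $\Xi$ has the law of $\zeta/\sqrt{2\mathsf g_{1/4}}$, where $\zeta\sim\mathcal N(0,I_m)$ is independent of $\mathsf g_{1/4}$. For $0<q<1/2$ and all $\phi$,*
$$\mathbb E|G_j-G_j^\infty|^q\le C_qs_j^{-q},\qquad\mathbb E|G_j|^q\le C_q.$$

Thus $\Xi$ is, up to scale, a Student vector with one half degree of freedom. Its law involves no market parameter.

*Proof.* Condition on the regime path, and let $\Delta$ be the length of the sojourn starting at $\tau$. In the local clock $u=s^2(t-\tau)$, the exponential in $\Xi$ is $e^{2\tilde b_u-u}$ for a Brownian motion $\tilde b$ independent of $Y_\tau$. Given $\tilde b$, the vector $\Xi$ is centered Gaussian with covariance $4\int_0^\infty e^{4\tilde b_u-2u}du\cdot I_m$. Brownian scaling and (c) with $a=1/4$ identify its law.

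During the first sojourn, $Y_t^2=Y_\tau^2e^{2\tilde b_u-u}e^{-2B_j^\top\phi_j(t-\tau)}$. On this interval,
$$|B_j^\top\phi_j|(t-\tau)\le C\min\{u/s,\sqrt u\},\quad|p(t,i)-p(\tau,i)|\le\kappa u/s^2,\quad\|\Gamma_j^{1/2}/s-\Psi^{-1/2}\|\le C/s.$$
The change of clock divides $dt$ integrands by $s^2$ and Brownian integrands by $s$. So the part of $G_j-G_j^\infty$ from $[\tau,\tau+\Delta)$ is $Y_\tau^2$ times a sum of Lebesgue and Itô integrals with integrands bounded by $Cs^{-1}\exp(2\tilde b_u-u+C\sqrt u)$. Lemma 2.2 gives $\mathbb E_\alpha Y_\tau^{2q}\le C$. Together with (a), it bounds the $q$-th moment of this part by $Cs^{-q}$.

The remaining terms occur when both the local clock and $v(t)$ are at least $s^2\Delta$. In the clock $v$, the integrands of (4) are bounded by $CY^2$. By Lemma 2.2 and (a), these terms have conditional $q$-th moment at most $C(1+n_\alpha)e^{-cs^2\Delta}$, where $n_\alpha$ is the number of switches.

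By (8), $\mathbb E[e^{-2cs^2\Delta};\tau<\infty]\le Cs^{-2}$. The Cauchy–Schwarz inequality therefore bounds their contribution by $C/s$. This proves the first estimate. The second follows because $\mathbb E|\Xi|^q<\infty$. ∎

### 4.2 Escape of the Actor.

Suppose that $K$ contains $\pm\ell$ for a unit vector $\ell$. Since $x-\Pi_Kx\in K^\circ\subset\ell^\perp$, the projection preserves the $\ell$-coordinate. Fix $j=(0,i)$ with $\mathbb P(\alpha_0=i)>0$, and put $X=\ell^\top\phi_j$. Then $X^+=X-\varepsilon\ell^\top\widehat G_j$.

**Lemma 4.2.** *There are $\delta\in(0,1/10]$ and $c,x_*>0$ such that $f(x)=1\wedge|x|^{-\delta}$ satisfies*
$$\mathbb Ef(X^+)\le f(X)\Big(1-c\sqrt{\varepsilon/|X|}\Big)\qquad\text{whenever }|X|\ge x_*\text{ and }|X|^{-3}\le\varepsilon\le|X|.$$

*Proof.* Let $X^\infty$ be the update obtained by replacing each $G_j^l$ by $G_j^{\infty,l}$.

*1. Reduction to a Cauchy variable.* We have $\mathsf g_{1/4}\overset d=\mathsf g_{1/2}\mathsf B$, with an independent $\mathsf B\sim\mathrm{Beta}(1/4,1/4)$. A standard normal variable divided by an independent $\sqrt{2\mathsf g_{1/2}}$ is standard Cauchy, and the scales of independent Cauchy variables add. Lemma 4.1 therefore gives
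$$X^\infty/X\overset d=1-U\mathsf C,\qquad U=\sum_lu_l\mathsf B_l^{-1/2},\qquad u_l=\frac{\varepsilon\omega_j}{|X|}\,p(\tau^l,i)(Y^l_{\tau^l})^2|\Psi^{-1/2}\ell|.$$
Here $u_l=0$ if $\tau^l=\infty$. The standard Cauchy variable $\mathsf C$, the copies $\mathsf B_l$ of $\mathsf B$, and the vector $(u_l)$ are independent.

For fixed $u\ge0$, both $\mathbb P(u\mathsf B^{-1/2}\ge1)$ and $\mathbb E[(u\mathsf B^{-1/2})\wedge1]$ are $\asymp\sqrt u\wedge1$. With probability $\mathbb P(\alpha_0=i)$ we have $\tau^1=0$, and then $u_1\ge c\varepsilon/|X|$. Hence
$$\mathbb E[U\wedge1]\le C_2\,\mathbb P(U\ge1),\qquad\mathbb P(U\ge1)\ge c\sqrt{\varepsilon/|X|}.\tag{15}$$

*2. The limiting update.* Apply the Poisson formula to $\operatorname{Re}(-\mathrm i\,\cdot)^{-\delta}$ on the upper half-plane, at the point $1+\mathrm iu$. It gives
$$\mathbb E|1-u\mathsf C|^{-\delta}=(1+u^2)^{-\delta/2}\big[\cos(\delta\arctan u)+\tan(\pi\delta/2)\sin(\delta\arctan u)\big].$$
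For $\delta\le1/10$, the right side is at most $1-\frac\delta4\mathbf 1_{\{u\ge1\}}+4\delta^2(u\wedge1)$. Choose also $\delta\le1/(32C_2)$. Then
$$\mathbb Ef(X^\infty)\le|X|^{-\delta}\Big(1-\frac\delta8\mathbb P(U\ge1)\Big).\tag{16}$$

*3. The error.* Put $\rho=|X|^{1/2}\ge2$. Since $f\le1$, and $f$ is $(2/\rho)$-Lipschitz on each half-line of $\{|x|\ge\rho/2\}$,
$$f(X^+)\le f(X^\infty)+\mathbf 1_{\{|X^\infty|\le\rho\}}+2\big(1\wedge|X^+-X^\infty|/\rho\big).$$
The density of $u\mathsf C$ on $[1/2,3/2]$ is at most $C(u\wedge1)$. By (15), the indicator has expectation at most $C|X|^{-1/2}\mathbb P(U\ge1)$.

By Lemma 4.1 with $q=0.48$, the last term has expectation at most
$$C\varepsilon^{0.48}|X|^{-0.72}\le C|X|^{-0.16}\sqrt{\varepsilon/|X|},$$
where we used $\varepsilon\ge|X|^{-3}$. As $\delta\le0.1$, (15) shows that for large $|X|$ these two errors total at most half of the negative term in (16). ∎

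**Theorem 4.3.** *Suppose that $K$ contains a line and that $c_0n^{-\gamma}\le\varepsilon_n\le C_0n^{-\gamma}$, with deterministic $c_0,C_0>0$ and $0\le\gamma\le1$. Under Assumptions 1 and 2, for every starting point and every batch size,*
$$\mathbb P\Big(\lim_{n\to\infty}\frac{\log|\phi_n|}{\log n}=2-\gamma\Big)>0.$$

*Proof.* Let $X_n=\ell^\top\phi_{j,n}$. Fix $n_0\ge2$ so large that Lemma 4.2 applies whenever $n\ge n_0$ and $|X_n|\ge\sqrt n$. Put $n_*=\inf\{n\ge n_0:|X_n|<\sqrt n\}$.

*1. Escape with positive probability.* Condition on $\mathcal G_{n_0}$ and suppose that $n_*>n_0$. Then $f(X_{n\wedge n_*})$ is a supermartingale. Put $f_n=\mathbb E[f(X_n);n_*>n]$. Lemma 4.2 and Jensen's inequality give
$$f_{n+1}\le f_n-cn^{-\gamma/2}f_n^{1+1/(2\delta)}.$$
So $f_n^{-1/(2\delta)}$ increases by at least $cn^{-\gamma/2}$ at step $n$, and
$$f_n\le\min\{f(X_{n_0}),Cn^{-(2-\gamma)\delta}\}.$$
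For $\rho\ge1$, the maximal inequality yields
$$\mathbb P\big(n_*>n,\ |X_{n'}|\le\rho\text{ for some }n'\in[n,n_*]\big)\le\rho^\delta f_n.\tag{17}$$
In particular, $\mathbb P(n<n_*\le2n)\le(2n)^{\delta/2}f_n$. Sum over $n=2^rn_0$. By dominated convergence the sum is below $1/2$ once $|X_{n_0}|$ exceeds a deterministic threshold.

That threshold is exceeded with positive probability. Indeed, $X_{n_0}$ is conditionally a nondegenerate Gaussian whenever batch $n_0-1$ visits $j$. Hence $\mathbb P(n_*=\infty)>0$.

*2. The rate.* For $0<\theta<2-\gamma$, use (17) with $\rho=(2n)^\theta$ along $n=2^rn_0$. The Borel–Cantelli lemma shows that $|X_n|\ge n^\theta$ eventually, almost surely on $\{n_*=\infty\}$.

Conversely, $|\Pi_Kx|\le|x|$. Lemma 4.1 thus gives, for every $0<q<1/2$,
$$\mathbb E\max_{n'\le n}|\phi_{n'}|^q\le|\phi_1|^q+C_q\sum_{r\le n}r^{-\gamma q}=O(n^{1-\gamma q}).$$
Markov's inequality and Borel–Cantelli along powers of two give $\limsup\log|\phi_n|/\log n\le1/q-\gamma$ almost surely. Let $q\uparrow1/2$. ∎

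**Remark 4.4.** Take a fixed $w>x_0$ and $\eta_n=\eta n^{-\gamma}$ with $1/2<\gamma\le1$. By Theorems 3.4 and 4.3, *the recursion (6) converges to $\phi^*$ almost surely if and only if $K$ is pointed*. For $K=\mathbb R\times\mathbb R_+^{m-1}$ it diverges with positive probability even when started at $\phi^*$.

## 5 Divergence without Sampling Noise.

We finally show that Theorem 3.4 does not follow from convexity and pointedness alone.

**Theorem 5.1.** *Under Assumption 1, let $K=\mathbb R^m_+$, $L\ge2$ and $B_j>0$ for all $j$. Let $\varepsilon_n$ be a prescribed deterministic sequence with $\inf_nn\varepsilon_n>0$. Replace $\widehat G_{j,n}$ in (6) by the expectation (5), computed with critics bounded below by a fixed positive constant. Then $|\phi_n|\to\infty$ for some starting point. In particular, this holds for projected gradient descent on $J$.*

*Proof.* We have $s_j^2-2B_j^\top\phi_j\ge c|\phi_j|^2-C$. The exact critic is therefore at least $e^{-CT}$, so the last assertion is a special case of the first. With $(\cdot)_+$ denoting the componentwise positive part, the recursion is
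$$\phi_{j,n+1}=\big(\phi_{j,n}-\mu_{j,n}(S_j\phi_{j,n}-B_j)\big)_+,\qquad\mu_{j,n}=2\varepsilon_n\mathbb E\int_0^T\mathbf 1_{\{j_t=j\}}p_nY_t^2dt.$$

Let $j,j'$ be any blocks of cell $0$, possibly equal. With positive probability, $j'$ is active throughout $[t_1/4,t_1/2]$ and $j$ throughout $[3t_1/4,t_1)$. Restricting the expectation to this event gives
$$\mu_{j,n}\ge cn^{-1}\exp(c|\phi_{j',n}|^2).$$
In each case below we show by induction that some block of cell $0$ has norm at least $cr_n$, where $r_n\ge2^{n-1}r_1$. For large $r_1$, this hypothesis implies $\mu_{j,n}\ge r_n^2$ throughout cell $0$. Now fix two distinct blocks $j,j'$ of that cell.

*1. Both $S_j$ and $S_{j'}$ have nonnegative entries.* Start from $\phi_{j,1}=r_1B_j$ and $\phi_{j',1}=0$. Suppose that $\phi_{j,n}=r_nB_j$ and $\phi_{j',n}=0$. The vector $S_jB_j$ is strictly positive, so for large $r_1$ the update sends block $j$ to zero. It sends block $j'$ to $r_{n+1}B_{j'}$, where $r_{n+1}=\mu_{j',n}\ge2r_n$. The two regimes have exchanged roles, and the induction continues.

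*2. One of the matrices, say $S_j$, has a negative entry.* For a unit vector $e\ge0$ put
$$d(e)=|(-S_je)_+|=\max\{-\tilde e^\top S_je:\tilde e\ge0,\ |\tilde e|\le1\}.$$
Some coordinate vector $e_1$ has $d_1:=d(e_1)>0$. Start from $\phi_{j,1}=r_1e_1$, and write $\phi_{j,n}=r_ne_n$ with $|e_n|=1$. Add $d(e_n)\ge d_1/2$ to the induction hypothesis. Then
$$\frac{\phi_{j,n+1}}{\mu_{j,n}r_n}=(-S_je_n)_++O(1/r_n).$$
For large $r_1$ this gives $r_{n+1}\ge2r_n$ and $e_{n+1}=(-S_je_n)_+/d(e_n)+O(1/r_n)$. By the symmetry of $S_j$,
$$d(e_{n+1})\ge-e_n^\top S_je_{n+1}\ge d(e_n)-C/r_n.$$
The total loss is at most $2C/r_1$, which is below $d_1/2$ for large $r_1$. This closes the induction. ∎

**Remark 5.2.** The two-regime, three-asset market of Zhang, Li and Zhang (2026) falls under the first case. The divergent starting points have high leverage, so there is no conflict with their experiments, which start near zero. The theorem also does not concern step sizes chosen by line search or adapted to the starting point.

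## 6 Conclusions.

In the setting of Assumptions 1 and 2, with a fixed multiplier and polynomial Robbins–Monro learning rates, the continuous-time mean–variance policy gradient converges almost surely exactly when the constraint cone is pointed. The no-shorting constraint thus makes truncation of the actor unnecessary. It works by turning long jumps of the sampled gradient into resets, and with two or more regimes the conclusion can fail when the gradient is exact.

Three questions remain. Our convergence theorems are qualitative, and we give no bound on the time needed to recover from high leverage. We clip the critic, and we do not know whether an unclipped martingale-loss critic preserves stability. Finally, the estimator on a fixed Euler grid has different tails at high leverage and requires a separate analysis.
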